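\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{assumption}[2]
{\par\medskip\noindent{\bf Assumption #1 (#2).}\itshape}{\par\medskip}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\TV{\mathrm{TV}}
\def\Var{\mathrm{Var}}
\def\cB{\mathcal{B}}
\def\cD{\mathcal{D}}
\def\cG{\mathcal{G}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cS{\mathcal{S}}
\def\hf{\hat{f}}
\def\tf{\tilde{f}}
\def\hJ{\hat{J}}
\def\tJ{\tilde{J}}

\title{Error Bounds for Additive Models by Randomized Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the oracle inequality of Sadhanala and Tibshirani for
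additive models with a seminorm regularizer, the result behind their minimax
rates for additive trend filtering. The proof expands each component in a fixed
dictionary, takes a union bound over integer combinations of the dictionary
elements, and rounds the coefficients at random. It uses no maximal inequality,
peeling, localization or eigenvalue bound. Since variances add under
independent rounding, the same argument covers a growing input dimension $d$.
It gives an empirical norm error linear in $d$ for arbitrary input points,
where the original proof needs independent or incoherent coordinates. We also
recover the accompanying $L_2$ error bound and minimax lower bound.
\end{abstract}

\section{Introduction}

An additive model replaces a regression problem in $d$ variables by $d$ coupled
problems in one variable. Given responses $Y^i \in \R$ and input points
$X^i \in [0,1]^d$, $i=1,\ldots,n$, with
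$$
Y^i = \mu + f_0(X^i) + \epsilon^i, \;\;\; i=1,\ldots,n,
$$
we consider the estimate $\hf=\sum_{j=1}^d \hf_j$ of $f_0$ that solves
\begin{equation}
\label{eq:pen}
\begin{aligned}
\min_{f_j \in \cS_j,\, j=1,\ldots,d} \quad
&\frac12 \sum_{i=1}^n \bigg(Y^i-\bar{Y}-\sum_{j=1}^d f_j(X^i_j)\bigg)^2
+\lambda \sum_{j=1}^d J(f_j) \\
\text{subject to} \quad &\sum_{i=1}^n f_j(X^i_j)=0, \;\;\; j=1,\ldots,d.
\end{aligned}
\end{equation}
Superscripts index samples and subscripts index dimensions. Here $\bar Y$ is
the mean response, $J$ is a seminorm, and each $\cS_j$ is a linear space (or
any convex set) of functions in the domain of $J$, which may depend on the
inputs. The choice $J(g)=\TV(g^{(k)})$ gives an additive version of the locally
adaptive regression splines of \citet{mammen1997}. Its discrete counterpart is
{\it additive trend filtering}.

The main theorem of \citet{st2019}, their Theorem 1, is an oracle inequality
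for \eqref{eq:pen} with $d$ fixed. Their Theorem 2 treats a constrained version
with $d$ growing, and their Theorem 3 is a minimax lower bound. We reprove all
three. We first recall the existing arguments, and then describe ours.

\subsection{Review: additive models and empirical processes}

The difficulty in analyzing \eqref{eq:pen} is to bound the correlation of the
noise with an arbitrary additive function. For fixed $d$, \citet{st2019} follow
\citet{vandegeer1990} and \citet{mammen1997}. They localize the error, bound
its components in sup norm by means of orthogonal polynomials and a matrix
Chernoff inequality, and apply a weighted maximal inequality that rests on
chaining and peeling. This takes eight preliminary lemmas. One can shorten it by
projecting out the polynomials and using the entropy integral of
\citet{dudley1967} at a single radius. That route still imports a chaining tail
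bound. Also, if one component has entropy of order $\delta^{-w}$, then covering
the sum by the triangle inequality puts a factor $d^{(2+2w)/(2+w)}$ in the
error, where $d$ is the correct order.

For growing $d$, \citet{st2019} therefore give a second proof, with five more
lemmas. It bounds the noise against each component separately, and uses
independence of the input coordinates to put the components back together.
Other work has a similar step. The fast rates of \citet{tan2017} and
\citet{haris2019} for sparse additive models use compatibility conditions.
\citet{zhang2023} assume a product distribution for quantile additive trend
filtering in growing dimension. \citet{ferrere2026} obtain rates linear in $d$
for series estimators under dependent inputs, assuming that the joint density
is bounded above and below uniformly in $d$.

\subsection{Randomized rounding}

We work with the {\it offset process}
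$$
F(v) = 2\langle \epsilon,v\rangle - |v|^2, \;\;\; v \in \R^n,
$$
in the terminology of \citet{liang2015}, where the norm and inner product are
Euclidean. Fix $\epsilon$. If $V$ is a random vector with mean $v$, then
\begin{equation}
\label{eq:biasvar}
F(v) = \E_V F(V) + \E_V |V-v|^2.
\end{equation}
So a bound on $F$ over a countable set extends to averages of points in that
set, at the price of a variance. We will write an additive function as a sum
over dimensions and scales, and round its terms independently. Their variances
then add, whatever the angles between them.

The ingredients are old. Random approximation with the correct mean is Maurey's
method \citep{pisier1981}. The closest precedent for our Lemma \ref{lem:round}
is the analysis of $\ell_1$ penalties by \citet{barron2008} and
\citet{chatterjee2014}, who combine unbiased rounding to a lattice with
summable weights on that lattice. Our dictionary comes from the telescoping sum
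of \citet{dudley1967}, and Maurey's method has been used across scales to bound
the entropy of convex hulls \citep{ball1990,carl1999}. For Gaussian noise,
\citet[Section 5.2]{mourtada2023} proves subadditivity inequalities under
Minkowski sums for $\log \E\exp(\sup F/2)$, a counterpart of the additivity
that we use. What we add is to round the terms of the telescoping sum with a
logarithmic cost for each coefficient. This treats all scales, all dimensions
and all values of the penalty at once.

\subsection{Summary of contributions}

\begin{itemize}
\item In Section \ref{sec:basic}, we prove one bound on $F$ that holds over all
  additive functions, for any input points. The only probabilistic
  inequalities needed are those of Markov and Jensen and the union bound.
\item In Section \ref{sec:bounds}, we state the error bounds. The main theorem
  follows from Section \ref{sec:basic} and a few lines of algebra (Appendix
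  \ref{app:fixed}), with no external result. For growing $d$, the empirical
  norm bound no longer needs assumptions on the input distribution or the
  sample size, and its dependence on the radius is improved. We also treat the
  $L_2$ error, additive trend filtering, and the lower bound.
\end{itemize}

\section{Basic properties}
\label{sec:basic}

\subsection{Notation and assumptions}

We identify a function with its vector of values at the inputs, and write
$\|m\|_n^2=|m|^2/n$. When the inputs are drawn from a distribution $Q$, we
write $\|\cdot\|_2$ for the $L_2(Q)$ norm. An {\it additive function} is a sum
$m(x)=\sum_{j=1}^d m_j(x_j)$ with given components $m_j$ in the domain of $J$.
Let $\cB=\{g : J(g) \leq 1,\, \|g\|_\infty \leq 1\}$, and let
$N(\delta,\|\cdot\|,\cB)$ denote its covering number. The assumptions and their
labels are those of \citet{st2019}.

\begin{assumption}{B1}{Sub-Gaussian errors}
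The regression function satisfies $\sum_i f_0(X^i)=0$. The error vector is
independent of the inputs, and
$\E\exp\langle\epsilon,v\rangle \leq \exp(\sigma^2|v|^2/2)$ for all
$v \in \R^n$.
\end{assumption}

\begin{assumption}{C1}{Seminorm regularizer}
The regularizer $J$ is a seminorm on a space of $k$ times weakly
differentiable functions on $[0,1]$, and vanishes on polynomials of degree at
most $k$.
\end{assumption}

\begin{assumption}{C2}{Bounded oscillation}
If $J(g) \leq 1$, then
$\operatorname{ess\,sup} g^{(k)}-\operatorname{ess\,inf} g^{(k)} \leq L$.
\end{assumption}

\begin{assumption}{C3}{Entropy bound}
For some $K>0$ and $0<w<2$, we have
$\log N(\delta,\|\cdot\|_n,\cB) \leq K\delta^{-w}$ for all $\delta>0$, where
the empirical norm is taken over any $n$ points of $[0,1]$.
\end{assumption}

We may take $L \geq 1$. We use C3 only at the observed points
$X^1_j,\ldots,X^n_j$, $j=1,\ldots,d$. Throughout,
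$$
\alpha=\frac{2w}{2+w} \in (0,1), \qquad r_n=n^{-2/(2+w)},
\qquad\text{so that}\qquad
\frac1\alpha=\frac1w+\frac12, \qquad nr_n=n^{\alpha/2}.
$$

\subsection{Rounding in a dictionary}

\begin{lemma}[\textbf{Rounding}]
\label{lem:round}
Let $\epsilon$ satisfy B1 with $\sigma=1$. Let $(a_s)$ be a fixed countable
family in $\R^n$, with weights $\ell_s \geq \max\{2,|a_s|^2\}$ such that
$\sum_s 2^{-\ell_s} \leq W$. For $x \geq 0$, with probability at least
$1-e^{-x}$,
$$
F\Big(\sum_s \theta_s a_s\Big) \leq 3\sum_s \ell_s\log(1+\theta_s)+6W+2x,
$$
simultaneously over all convergent series $\sum_s\theta_s a_s$ with
coefficients $\theta_s \geq 0$.
\end{lemma}

\begin{proof}
We have $\E e^{F(v)/2} \leq 1$ for every fixed $v$. Let $(\nu_s)$ be
nonnegative integers, finitely many of them nonzero. By Markov's inequality,
the bound
\begin{equation}
\label{eq:lattice}
F\Big(\sum_s \nu_s a_s\Big) \leq 2\sum_s \ell_s\log(1+\nu_s)+6W+2x
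\end{equation}
fails with probability at most $e^{-3W-x}\prod_s(1+\nu_s)^{-\ell_s}$. Since
$\ell_s \geq 2$,
$$
\sum_\nu \prod_s (1+\nu_s)^{-\ell_s} = \prod_s \sum_{q=1}^\infty q^{-\ell_s}
\leq \prod_s \big(1+3\cdot 2^{-\ell_s}\big) \leq e^{3W}.
$$
Hence with probability at least $1-e^{-x}$, \eqref{eq:lattice} holds for all
$\nu$. Fix such an $\epsilon$.

By continuity of $F$, it is enough to treat finitely supported $\theta$. Round
each $\theta_s$ independently to
$Z_s \in \{\lfloor\theta_s\rfloor,\lceil\theta_s\rceil\}$, with
$\E Z_s=\theta_s$. The variance of $Z_s$ is $\theta_s(1-\theta_s)$ if
$\theta_s \leq 1$, and at most $1/4$ otherwise. In both cases it is at most
$\log(1+\theta_s)$. By \eqref{eq:biasvar} and \eqref{eq:lattice},
$$
F\Big(\sum_s \theta_s a_s\Big) \leq
2\sum_s \ell_s\,\E\log(1+Z_s)+6W+2x+\sum_s |a_s|^2\,\Var(Z_s).
$$
Now use $\E\log(1+Z_s) \leq \log(1+\theta_s)$ and $|a_s|^2 \leq \ell_s$.
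\end{proof}

\subsection{Dictionary representation}

We first record Taylor's theorem in the form we need. Given $g$, choose a
polynomial $p$ of degree at most $k$ that matches the derivatives of $g$ at $0$
of orders less than $k$, and whose $k$th derivative lies between the essential
infimum and supremum of $g^{(k)}$. By C2 and homogeneity,
$\|(g-p)^{(k)}\|_\infty \leq LJ(g)$. Integrating $k$ times, and using C1,
\begin{equation}
\label{eq:taylor}
\|g-p\|_\infty \leq LJ(g), \qquad J(g-p)=J(g).
\end{equation}

\begin{lemma}[\textbf{Dictionary representation}]
\label{lem:dict}
Assume C1--C3, fix $n$ points in $[0,1]$, and let $b=1+2^{1/w}$. For each
$l \geq 1$ there is a set $\cD_l$ of at most $\exp(2K2^l)$ vectors $a \in \R^n$
with $|a|^2 \leq 2^l$, such that every $g$ in the domain of $J$ can be written,
at these points, as
$$
g = p+\sum_{l=1}^\infty t\,2^{-l/\alpha}a_l, \qquad
t=bL\sqrt{n}\,J(g),
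$$
where $a_l \in \cD_l$ and $p$ is a polynomial of degree at most $k$.
\end{lemma}

\begin{proof}
By \eqref{eq:taylor}, $g=p+LJ(g)h$ for some $h \in \cB$. For $l \geq 0$, let
$\cN_l$ be a $2^{-l/w}$-cover of $\cB$ in $\|\cdot\|_n$ of size at most
$\exp(K2^l)$, with $\cN_0=\{0\}$.\footnote{We take versions of functions that
are bounded everywhere by their sup norm, which matters only for $k=0$. Without
this convention we still have $\|h\|_n \leq e^K$ on $\cB$, since at most $e^K$
unit balls cover the segment $[-h,h]$, and only $b$ changes.} Pick
$h_l \in \cN_l$ within $2^{-l/w}$ of $h$. Then $h=\sum_{l\geq1}(h_l-h_{l-1})$
and $\|h_l-h_{l-1}\|_n \leq b2^{-l/w}$. As $1/\alpha-1/w=1/2$, we can take
\[
\cD_l=\bigg\{\frac{2^{l/\alpha}}{b\sqrt n}(u-u') \,:\, u \in \cN_l,\;
u' \in \cN_{l-1},\; \|u-u'\|_n \leq b2^{-l/w}\bigg\}. \qedhere
\]
\end{proof}

\subsection{The offset process over additive functions}

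\begin{lemma}[\textbf{Offset bound}]
\label{lem:offset}
Assume B1 and C1--C3. There is a constant $A>0$, depending only on
$\sigma,k,L,K,w$, such that for any input points and any $x \geq 0$, with
probability at least $1-e^{-x}$,
\begin{equation}
\label{eq:offset}
F(m) \leq A\bigg(n^{\alpha/2}\sum_{j=1}^d J(m_j)^\alpha+d+x\bigg)
\;\;\;\text{for all additive functions $m$}.
\end{equation}
\end{lemma}

\begin{proof}
Condition on the inputs. Dividing $\epsilon$ and $m$ by $\sigma$, we may assume
$\sigma=1$. Let $P$ be the orthogonal projection in $\R^n$ onto the additive
polynomials of degree at most $k$. Its rank is at most $kd+1$. With
$P^\perp=I-P$,
$$
F(m)=F(Pm)+F(P^\perp m) \leq |P\epsilon|^2+F(P^\perp m).
$$
For an independent standard Gaussian vector $\gamma$,
$$
\E e^{|P\epsilon|^2/4}=\E e^{\langle\epsilon,P\gamma\rangle/\sqrt2}
\leq \E e^{|P\gamma|^2/4} \leq 2^{(kd+1)/2},
$$
so $|P\epsilon|^2 \leq 2(kd+1)+4x$ with probability at least $1-e^{-x}$.

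Let $\cD_{jl}$ be the sets from Lemma \ref{lem:dict} for the $j$th dimension of
the inputs. Apply Lemma \ref{lem:round} to the vectors $P^\perp a$, indexed by
$j$, $l$ and $a \in \cD_{jl}$, with weights $(3K+1)2^l$. We can take $W=d$,
since $e^2<2^3$ and $\sum_{l\geq1}2^{-2^l} \leq 1$. Thus with probability at
least $1-e^{-x}$, for all $m$,
$$
F(P^\perp m) \leq 3(3K+1)\sum_{j=1}^d\sum_{l=1}^\infty
2^l\log\big(1+t_j2^{-l/\alpha}\big)+6d+2x,
$$
where $t_j=bL\sqrt n\,J(m_j)$. Comparing the $l$th term with an integral over
$[2^{l-1},2^l]$,
$$
\sum_{l=1}^\infty 2^l\log\big(1+t2^{-l/\alpha}\big)
\leq 2\int_0^\infty \log\big(1+tu^{-1/\alpha}\big)\,du
= 2t^\alpha\int_0^\infty \log\big(1+u^{-1/\alpha}\big)\,du.
$$
The last integral is finite because $\alpha<1$. Add the two bounds, with
$x+\log 2$ in place of $x$.
\end{proof}

\section{Error bounds}
\label{sec:bounds}

The inputs are arbitrary unless a distribution is specified. They may be fixed,
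or random and independent of the errors.

\subsection{Error bounds for a fixed dimension $d$}

Here is the main theorem. Its proof is in Appendix \ref{app:fixed}.

\begin{theorem}
\label{thm:fixed}
Assume B1 and C1--C3, and let $A$ be the constant in Lemma \ref{lem:offset}.
Let $C_n \geq 1$ and $c \geq Ad$. With probability at least $1-\exp(-c/A)$,
for all $\lambda \geq cn^{w/(2+w)}C_n^{-(2-w)/(2+w)}$, every solution $\hf$ of
\eqref{eq:pen} and every feasible $\tf=\sum_j\tf_j$ satisfy
\begin{equation}
\label{eq:fixed}
\|\hf-f_0\|_n^2 \leq \|\tf-f_0\|_n^2+\frac{6\lambda}{n}
\max\bigg\{C_n,\sum_{j=1}^d J(\tf_j)\bigg\}.
\end{equation}
More generally, let $\tau>0$ and $x \geq 0$. With probability at least
$1-e^{-x}$, for all $\lambda \geq An^{\alpha/2}\tau^{\alpha-1}$ and all such
$\hf,\tf$,
\begin{equation}
\label{eq:general}
\|\hf-f_0\|_n^2 \leq \|\tf-f_0\|_n^2+\frac{\lambda}{n}
\bigg(d\tau+3\sum_{j=1}^d J(\tf_j)\bigg)+\frac{A(d+x)}{n}.
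\end{equation}
\end{theorem}

\begin{remark}[\textbf{Comparison with the original statement}]
The bound \eqref{eq:fixed} gives Theorem 1 of \citet{st2019}, with $c_1=Ad$ and
$c_2=1/A$. That theorem also assumes i.i.d.\ inputs from a continuous
distribution, $n \geq n_0$, and
$\|\tf-f_0\|_n \leq \max\{C_n,\sum_j J(\tf_j)\}$, and its failure probability
has an extra term $\exp(-c_3\sqrt n)$. None of these is needed.
\end{remark}

We next specialize to trend filtering. For $z^1<\cdots<z^n$, its penalty of
order $k$ can be written with divided differences
\citep[Section 11]{tibshirani2020} as
\begin{equation}
\label{eq:discrete}
J_z(g)=k!\sum_{i=1}^{n-k-1}
\big|g[z^{i+1},\ldots,z^{i+k+1}]-g[z^i,\ldots,z^{i+k}]\big|.
\end{equation}
Additive trend filtering is problem \eqref{eq:pen} with each $f_j$ ranging over
all vectors of values, and with $J(f_j)$ replaced by \eqref{eq:discrete} at the
sorted $j$th coordinates of the inputs. For the next result only, we cite the
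classical fact that $J(g)=\TV(g^{(k)})$ satisfies C3 with $w=1/(k+1)$ and $K$
depending only on $k$ \citep{birman1967,mammen1991}. It plainly satisfies C1,
and C2 with $L=1$. The proof is in Appendix \ref{app:tf}.

\begin{corollary}
\label{cor:tf}
Assume B1, that $n \geq k+2$, and that no coordinate of the inputs has ties.
Suppose $f_0=\sum_j f_{0j}$ with $\sum_j\TV(f_{0j}^{(k)}) \leq dc_n$, where
$c_n>0$. There is a constant $A_0$, depending only on $\sigma,k$, such that for
$c \geq A_0$ and $x \geq 0$, additive trend filtering with
$\lambda=cn^{1/(2k+3)}c_n^{-(2k+1)/(2k+3)}$ satisfies
$$
\|\hf-f_0\|_n^2 \leq 4c\,d\,n^{-(2k+2)/(2k+3)}c_n^{2/(2k+3)}+\frac{A_0(d+x)}{n},
$$
with probability at least $1-e^{-x}$.
\end{corollary}

\subsection{Error bounds for a growing dimension $d$}

The constants in \eqref{eq:general} and Corollary \ref{cor:tf} are free of $d$,
so those results already allow $d$ to grow. In this regime \citet{st2019} study
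the constrained problem
\begin{equation}
\label{eq:con}
\begin{aligned}
\min_{f_j \in \cS_j,\, j=1,\ldots,d} \quad
&\frac12 \sum_{i=1}^n \bigg(Y^i-\bar{Y}-\sum_{j=1}^d f_j(X^i_j)\bigg)^2 \\
\text{subject to} \quad &\sum_{i=1}^n f_j(X^i_j)=0, \;\; J(f_j) \leq \delta,
\;\;\; j=1,\ldots,d,
\end{aligned}
\end{equation}
under the following assumption. We need it only for the $L_2$ error.

\begin{assumption}{A3}{Product input distribution}
The inputs are i.i.d.\ from $Q=Q_1\times\cdots\times Q_d$, where each $Q_j$ has
a density on $[0,1]$ with values in $[b_1,b_2]$, and $b_1>0$.
\end{assumption}

The next theorem is proved in Appendices \ref{app:prelim} and
\ref{app:growing}.

\begin{theorem}
\label{thm:growing}
Assume B1 and C1--C3. There are constants $c_1,c_2>0$, depending only on
$\sigma,k,L,K,w$, such that for $\delta \geq 1$ and $c \geq c_1$, with
probability at least $1-\exp(-c_2c)$, every solution $\hf$ of \eqref{eq:con}
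and every feasible $\tf$ satisfy
\begin{equation}
\label{eq:emp}
\|\hf-f_0\|_n^2 \leq \|\tf-f_0\|_n^2+c\,d\,n^{-2/(2+w)}\delta^{2w/(2+w)}.
\end{equation}
Assume also A3. Then there are $c_1,n_0$, depending on $b_1$ as well, such that
for $c \geq c_1$ and $n \geq n_0d^{1+w/2}$, with probability at least
$1-\exp(-c_2c)-1/n$, all such $\hf,\tf$ satisfy both \eqref{eq:emp} and
\begin{equation}
\label{eq:L2}
\|\hf-f_0\|_2^2 \leq 2\|\tf-f_0\|_2^2+24\|\tf-f_0\|_n^2
+c\,d\,n^{-2/(2+w)}\delta^2.
\end{equation}
\end{theorem}

\begin{remark}[\textbf{Dependence on the radius}]
Theorem 2 of \citet{st2019} assumes A3 and $n \geq n_0(d\delta)^{1+w/2}$ for
both bounds, and has $\delta$ in place of $\delta^{2w/(2+w)}$ in
\eqref{eq:emp}. It therefore follows from Theorem \ref{thm:growing}. Those
authors remark that the smaller power can be obtained under sup norm bounds on
$f_0$ and on the fitted components. We see that \eqref{eq:emp} holds without
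them.
\end{remark}

\subsection{Minimax lower bounds}

The lower bound does not use rounding. We include it because it too has a short
proof, which applies Fano's inequality one component at a time.

\begin{assumption}{C4}{Matching packing and covering bounds}
There are $0<w<2$ and $K_1,K_2,\delta_0>0$ such that, in $L_2[0,1]$ and for
$0<\delta \leq \delta_0$, the set $\cB$ has a $\delta$-separated subset of size
at least $\exp(K_1\delta^{-w})$ and a $\delta$-cover of size at most
$\exp(K_2\delta^{-w})$.
\end{assumption}

\begin{theorem}
\label{thm:lower}
Let the inputs be i.i.d.\ uniform on $[0,1]^d$, and the errors be i.i.d.\
$N(0,\sigma^2)$ and independent of the inputs. Assume C1 and C4. There is
$c_0>0$, depending only on $\sigma$ and the constants in C4, such that for all
$n,d$ and $c_n \geq 1$,
$$
\inf_{\hf}\,\sup_{f_0}\,\E\|\hf-f_0\|_2^2 \geq c_0\,d\,n^{-2/(2+w)}c_n^{2w/(2+w)},
$$
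where the supremum is over additive $f_0$ with $\int f_0=0$ and
$J(f_{0j}) \leq c_n$, $j=1,\ldots,d$.
\end{theorem}

This is Theorem 3 of \citet{st2019}, without its condition on the sample size.
The proof is in Appendix \ref{app:lower}.

\section{Discussion}

Both upper bound theorems come from Lemma \ref{lem:offset}. Independence of the
roundings does the work that independence of the input coordinates did in the
original proof, and it is available for every design. The input distribution
enters only when we pass to the $L_2$ norm, and there only through a fourth
moment bound. We have not improved the factor $\delta^2$ in \eqref{eq:L2}. Nor
have we revisited the results of \citet{st2019} on restricted splines, the
$L_2$ error of extrapolated trend filtering fits, linear smoothers, or
computation.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:fixed}}
\label{app:fixed}

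Write $\Delta=\hf-\tf$, $\hJ=\sum_jJ(\hf_j)$ and $\tJ=\sum_jJ(\tf_j)$.

\medskip\noindent
{\bf The basic inequality.} This step is standard, and is the same as in
\citet{st2019}. Compare $\hf$ with the feasible point $(1-s)\hf+s\tf$, use
convexity of $J$, and let $s\downarrow0$. Since the entries of $\Delta$ sum to
zero, the constants $\mu$ and $\bar Y$ drop out, leaving
$\langle\hf-f_0-\epsilon,\Delta\rangle \leq \lambda(\tJ-\hJ)$. As
$2\langle\hf-f_0,\Delta\rangle=|\hf-f_0|^2+|\Delta|^2-|\tf-f_0|^2$, this reads
\begin{equation}
\label{eq:basic}
|\hf-f_0|^2-|\tf-f_0|^2 \leq F(\Delta)+2\lambda(\tJ-\hJ).
\end{equation}

\medskip\noindent
{\bf Applying the offset bound.} For $u \geq 0$ we have
$u^\alpha \leq \tau^{\alpha-1}(\tau+u)$, by considering $u \leq \tau$ and
$u>\tau$ separately. Also $\sum_jJ(\Delta_j) \leq \hJ+\tJ$. So on the event
\eqref{eq:offset}, for $\lambda \geq An^{\alpha/2}\tau^{\alpha-1}$,
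$$
F(\Delta) \leq \lambda(d\tau+\hJ+\tJ)+A(d+x).
$$
Substituting into \eqref{eq:basic} and dropping $-\lambda\hJ$ gives
\eqref{eq:general}.

For \eqref{eq:fixed}, take $\tau=C_n/d$ and $x=c/A$. The condition on $\lambda$
holds because $c \geq Ad \geq Ad^{1-\alpha}$. Moreover
$\lambda C_n \geq cn^{\alpha/2}C_n^\alpha \geq c$, so
$A(d+x) \leq 2c \leq 2\lambda C_n$. The last two terms in \eqref{eq:general}
thus sum to at most $3\lambda(C_n+\tJ)/n$. \qed

\subsection{Proof of Corollary \ref{cor:tf}}
\label{app:tf}

We compare the discrete and continuous penalties in both directions. Both
comparisons are classical in nature; for the second, see \citet{favard1940} and
\citet{deboor1975}.

\medskip\noindent
{\bf Restriction.} Let $(U_0,\ldots,U_k)$ be uniform on the probability simplex,
and put $\zeta^i=\sum_{l=0}^kU_lz^{i+l}$. The Hermite--Genocchi formula states
that $k!\,g[z^i,\ldots,z^{i+k}]=\E g^{(k)}(\zeta^i)$. Since $\zeta^i$ increases
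with $i$,
$$
J_z(g) \leq \E\sum_i\big|g^{(k)}(\zeta^{i+1})-g^{(k)}(\zeta^i)\big|
\leq \TV(g^{(k)}).
$$

\medskip\noindent
{\bf Extension.} Given values $g(z^1),\ldots,g(z^n)$, let $p_i$ be the
polynomial of degree at most $k$ that interpolates them at
$z^i,\ldots,z^{i+k}$. Then
$p_{i+1}(t)-p_i(t)=\beta_i\prod_{l=1}^k(t-z^{i+l})$, and comparing coefficients
of $t^k$ gives $k!\sum_i|\beta_i|=J_z(g)$. Fix a smooth $\chi$ equal to $0$ on
$(-\infty,0]$ and to $1$ on $[1,\infty)$, and set
$$
g^*(t)=p_1(t)+\sum_{i=1}^{n-k-1}
\chi\bigg(\frac{t-z^i}{z^{i+k+1}-z^i}\bigg)\big(p_{i+1}(t)-p_i(t)\big).
$$
At $t=z^q$ the terms with $i \geq q-k$ vanish and the others telescope, so
$g^*(z^q)=p_{\max\{q-k,1\}}(z^q)=g(z^q)$. In the variable
$u=(t-z^i)/(z^{i+k+1}-z^i)$, the $k$th derivative in $t$ of the $i$th term is
$\beta_i(d/du)^k[\chi(u)\prod_{l=1}^k(u-u_l)]$, with all $u_l \in [0,1]$. This
is constant on either side of $[0,1]$, and its total variation is at most
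$|\beta_i|$ times a constant depending only on $k$. Hence
$\TV((g^*)^{(k)}) \leq C_kJ_z(g)$ for a constant $C_k$.

\medskip\noindent
{\bf Conclusion.} Apply Lemma \ref{lem:offset} with $J(g)=\TV(g^{(k)})$ to the
extended components. This gives \eqref{eq:offset} for the discrete penalties,
with a constant $A_0$. Appendix \ref{app:fixed} uses only \eqref{eq:offset} and
the fact that the penalties are seminorms, so \eqref{eq:general} holds for
additive trend filtering. Take $\tau=c_n$, and let $\tf_j$ be the centered
vector of values of $f_{0j}$. Then $\|\tf-f_0\|_n=0$, and by restriction the
total penalty of $\tf$ is at most $dc_n$. Finally, $\alpha=2/(2k+3)$. \qed

\subsection{Preliminaries for the proof of Theorem \ref{thm:growing}}
\label{app:prelim}

The next lemma is needed only for \eqref{eq:L2}. We reduce it to Lemma
\ref{lem:offset} by three standard devices: truncation
\citep[Chapter 14]{wainwright2019}, symmetrization with an offset
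\citep{liang2015}, and contraction \citep[Theorem 4.12]{ledoux1991}. As usual,
suprema of empirical processes are taken to be measurable. We write $Qf$ and
$Q_nf$ for population and sample means.

\begin{lemma}[\textbf{Norm comparison}]
\label{lem:norms}
Assume A3 and C1--C3. There is a constant $A_1$, depending only on
$b_1,k,L,K,w$, such that if $A_1dr_n \leq 1$, then with probability at least
$1-1/n$,
$$
\|m\|_2^2 \leq 3\|m\|_n^2+A_1dr_n\max_j J(m_j)^2
\;\;\;\text{for all additive functions $m$}.
$$
\end{lemma}

\begin{proof}
Let $\cM$ be the set of additive $m$ with $\|m\|_2 \leq 1$ and
$\max_jJ(m_j) \leq 1$.

\medskip\noindent
{\bf Truncation.} Write $m \in \cM$ as $\bar m+\sum_jg_j$, with $\bar m$
constant and $Qg_j=0$. By independence,
$\bar m^2+\sum_j\|g_j\|_2^2=\|m\|_2^2 \leq 1$. By \eqref{eq:taylor}, $g_j$ is
within $L$ in sup norm of a polynomial of degree at most $k$, whose $L_2[0,1]$
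norm is then at most $(1+L)/\sqrt{b_1}$. All norms on these polynomials are
equivalent, so $\|g_j\|_\infty \leq R$ for some $R=R(b_1,k,L)$. By independence
again,
$$
Qm^4 \leq 8\bigg(\bar m^4+3\Big(\sum_j\|g_j\|_2^2\Big)^2
+R^2\sum_j\|g_j\|_2^2\bigg) \leq 8(3+R^2)\|m\|_2^2.
$$
Put $B=4\sqrt{3+R^2}$ and $\varphi(u)=\min\{u^2,B^2\}$. From
$u^2-\varphi(u) \leq u^4/(4B^2)$ we get $Q\varphi(m) \geq \frac78\|m\|_2^2$.
Also $Q_n\varphi(m) \leq \|m\|_n^2$. Thus every $m \in \cM$ satisfies
\begin{equation}
\label{eq:trunc}
\tfrac34\|m\|_2^2-\tfrac98\|m\|_n^2 \leq T, \qquad\text{where}\qquad
T=\sup_{m\in\cM}\Big\{(Q-Q_n)\varphi(m)-\tfrac18(Q+Q_n)m^2\Big\}.
\end{equation}

\medskip\noindent
{\bf Symmetrization and contraction.} Let $\Phi$ be convex and increasing, and
let $\xi$ be a vector of independent random signs. We claim that
\begin{equation}
\label{eq:symm}
\E\Phi(T) \leq
\E\Phi\bigg(\sup_{m\in\cM}\frac{8\langle\xi,\varphi(m)\rangle-|m|^2}{4n}\bigg)
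\leq \E\Phi\bigg(\frac{G}{4n}\bigg),
\end{equation}
where $G=\sup_{m\in\cM}\{2\langle8B\xi,m\rangle-|m|^2\}$. For the first
inequality, use Jensen's inequality to replace $Q$ inside the braces in
\eqref{eq:trunc} by the empirical distribution $Q_n'$ of an independent sample.
Swapping paired sample points at random inserts the signs $\xi^i$ in
$Q_n'-Q_n$, and leaves $Q_n'+Q_n$ unchanged. The supremum is then at most
$T_1+T_2$, where $T_1,T_2$ are the identically distributed suprema belonging to
the two samples, and $\E\Phi(T_1+T_2) \leq \E\Phi(2T_1)$ by convexity.

For the second, replace $\varphi(m(X^i))$ by $2Bm(X^i)$ one index at a time.
Given everything but $\xi^i$, the suprema before and after the replacement have
the form $y_\pm=\sup_m\{h(m)\pm\psi(m)\}$ and
$y'_\pm=\sup_m\{h(m)\pm\psi'(m)\}$. Since $\varphi$ is $2B$-Lipschitz and
$\varphi(0)=0$, we have $|\psi(m)-\psi(m')| \leq |\psi'(m)-\psi'(m')|$ and
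$|\psi| \leq |\psi'|$. These give, respectively, $y_++y_- \leq y'_++y'_-$ and
$\max y_\pm \leq \max y'_\pm$. As $\Phi$ is convex and increasing,
$\Phi(y_+)+\Phi(y_-) \leq \Phi(y'_+)+\Phi(y'_-)$. This proves \eqref{eq:symm}.

\medskip\noindent
{\bf Applying the offset bound.} Let $A'$ be the constant in Lemma
\ref{lem:offset} for $\sigma=8B$. Applied to the noise $8B\xi$, that lemma shows
that $U=G/A'-2dn^{\alpha/2}$ has $\P(U>x) \leq e^{-x}$ for all $x \geq 0$, so
$\E e^{U/2} \leq 2$. With $\Phi(u)=\exp(2nu/A'-dn^{\alpha/2})$,
\eqref{eq:symm} gives $\E\Phi(T) \leq 2$. By Markov's inequality, with
probability at least $1-1/n$,
$$
T \leq \frac{A'}{2n}\big(dn^{\alpha/2}+\log(2n)\big) \leq \frac38A_1dr_n,
$$
for a suitable $A_1$. Given an additive $m$ with $\|m\|_2>0$, apply
\eqref{eq:trunc} to $m/\rho$, where $\rho^2=\|m\|_2^2+\max_jJ(m_j)^2$. This
gives $2\|m\|_2^2 \leq 3\|m\|_n^2+A_1dr_n\rho^2$, and the result follows since
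$A_1dr_n \leq 1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:growing}}
\label{app:growing}

The feasible set of \eqref{eq:con} is convex, so \eqref{eq:basic} holds with
$\lambda=0$. The components of $\Delta=\hf-\tf$ have $J(\Delta_j) \leq 2\delta$.
Let $c \geq 144A$ and $x=c/(48A)$. On the event \eqref{eq:offset}, using
$1/n \leq r_n$ and $\delta \geq 1$,
$$
\|\hf-f_0\|_n^2-\|\tf-f_0\|_n^2 \leq A(3+x)\,dr_n\delta^\alpha
\leq \frac{c}{24}\,dr_n\delta^\alpha.
$$
This proves \eqref{eq:emp}. By the triangle inequality, it also gives
$\|\Delta\|_n^2 \leq 4\|\tf-f_0\|_n^2+(c/12)\,dr_n\delta^\alpha$. Now assume A3
and $n \geq (A_1d)^{1+w/2}$, which says that $A_1dr_n \leq 1$. If the event in
Lemma \ref{lem:norms} holds as well, then
$$
\|\hf-f_0\|_2^2 \leq 2\|\tf-f_0\|_2^2+2\|\Delta\|_2^2
\leq 2\|\tf-f_0\|_2^2+24\|\tf-f_0\|_n^2+\Big(\frac c2+8A_1\Big)dr_n\delta^2.
$$
For $c \geq 16A_1$, this gives \eqref{eq:L2}. \qed

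\subsection{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

Let $\delta=\kappa(nc_n^2)^{-1/(2+w)}$, $H=K_1\delta^{-w}$ and
$M=(4K_2/K_1)^{1/w}$. Since $\delta \leq \kappa$, a small enough $\kappa>0$,
depending only on $\sigma$ and the constants in C4, ensures that
$$
\max\{1,M\}\delta \leq \delta_0, \qquad \lceil4/\delta\rceil \leq e^{H/4},
\qquad \log2 \leq \frac H8, \qquad
\frac{2M^2nc_n^2\delta^2}{\sigma^2}
=\frac{2M^2\kappa^{2+w}}{\sigma^2K_1}H \leq \frac H8.
$$

\medskip\noindent
{\bf A local packing.} We use the pigeonhole argument familiar from
\citet{yang1999}. Take a $\delta$-separated subset of $\cB$ of size at least
$e^H$. Cover $\cB$ by at most $e^{H/4}$ balls of radius $M\delta$, and $[-1,1]$
by at most $e^{H/4}$ intervals of length $\delta/2$. At least $e^{H/2}$ of the
functions lie in one ball and have their means in one interval. Center these
and multiply them by $c_n$. The resulting set $\cG$ consists of mean zero
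functions with $J(g) \leq c_n$, at pairwise distances between $c_n\delta/2$ and
$2Mc_n\delta$.

\medskip\noindent
{\bf One component at a time.} Draw $f_{01},\ldots,f_{0d}$ independently and
uniformly from $\cG$. Let $\Pi_j$ be the $L_2$ projection onto the mean zero
functions of $x_j$. These subspaces are orthogonal, so
$\|\hf-f_0\|_2^2 \geq \sum_j\|\Pi_j\hf-f_{0j}\|_2^2$. Condition on all
components but the $j$th. The Kullback--Leibler divergence between the laws of
the data under two values of $f_{0j}$ is at most
$n(2Mc_n\delta)^2/(2\sigma^2) \leq H/8$. By Fano's inequality, any guess of
$f_{0j}$ is wrong with probability at least
$1-(H/8+\log2)/\log|\cG| \geq 1/2$. If the point of $\cG$ nearest to $\Pi_j\hf$
is a wrong guess, then $\|\Pi_j\hf-f_{0j}\|_2 \geq c_n\delta/4$. Hence the Bayes
risk, and so the minimax risk, is at least
$dc_n^2\delta^2/32=(\kappa^2/32)\,dr_nc_n^\alpha$. \qed

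\end{document}
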